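# Sample complexity of descent to the Pareto set in nonsmooth convex stochastic multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many samples are needed to carry every design point down to the Pareto set of a stochastic multiobjective problem. The $m\ge2$ objectives are expectations of convex 1-Lipschitz functions on a closed convex subset of the unit ball of $\mathbb R^d$, and a sample may be reused at many design points. We construct one map that sends each point to an $\varepsilon$-weakly Pareto optimal point and raises no mean objective by more than $\varepsilon$. Up to a factor $\log(m/\varepsilon)$, it uses $\min\{\sqrt m,1/\varepsilon\}/\varepsilon^2$ samples in any dimension. If every objective must also gain a fraction $\rho$ of the best common improvement, the dimension enters, already for two objectives. For $d\ge3$, small $\varepsilon$, constant confidence, and $\rho=0$ or $600\varepsilon\le\rho\le1$, the minimax sample size is
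$$\frac{\sqrt{\min\{m,d,\varepsilon^{-2}\}}}{\varepsilon^2}+\frac{\rho\,d}{\varepsilon(1-\rho+\varepsilon)}$$
up to the same logarithmic factor. The lower bounds come from two explicit examples.

**Keywords** Multiobjective optimization · Stochastic · Nonsmooth · Common descent · Sample complexity

## 1 Introduction

A multiobjective descent method starts from a given design and improves all the objectives together until it reaches the Pareto set. Désidéri [5] built such a method on a common descent vector. Poirion, Mercier and Désidéri [16] adapted it to expectations of nonsmooth convex functions. Their aim was to construct the whole Pareto set, by descending from many initial points, without computing the mean objectives. Their analysis needs a growth condition for every objective and every realization, and it gives no sample size. The sampled descent vector is in general biased [12]. Later rates, such as those in [4, 12, 13], concern one trajectory or one prescribed trade-off.

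Guarantees for the whole Pareto set have mostly come from sample average approximation [1, 7, 11] and from capacity bounds in learning theory [19, 22]. These control the objectives, or their gradients, over the entire design set. For convex Lipschitz functions of $d$ variables, uniform accuracy $\varepsilon$ takes about $d/\varepsilon^2$ samples [6, 17]. With a single objective much less is needed: stochastic approximation uses $O(\varepsilon^{-2})$ samples [14], and Carmon, Livni and Yehudayoff [2] showed that about $d/\varepsilon+\varepsilon^{-2}$ suffice for empirical minimization. But with a single objective, one approximate minimizer serves every initial point. With several, the admissible destinations depend on the objective values at the initial point, and it seems that these values have to be learned.

The purpose of this paper is to show that they do not, and to determine what descent from all initial points costs. Let $\gamma(x)$ be the largest amount by which all the mean objectives can be lowered together from $x$. We seek one map $R$ such that, for every $x$, $\gamma(R(x))\le\varepsilon$ and each objective decreases by at least $\rho\gamma(x)-\varepsilon$. We call $\rho\in[0,1]$ the gain. Set
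$$\Psi=\frac{\sqrt{\min\{m,d,\varepsilon^{-2}\}}}{\varepsilon^2}+\frac{\rho\,d}{\varepsilon(1-\rho+\varepsilon)}.\tag{1}$$
For convex 1-Lipschitz objectives on a closed convex subset of the unit ball, $O(\Psi\log(m/\varepsilon))$ reusable samples suffice at constant confidence. Order $\Psi$ is necessary when $m\ge2$, $d\ge3$, $\varepsilon$ is small, and $\rho=0$ or $\rho\ge600\varepsilon$. Three regimes appear.

- For $\rho=0$ the cost is bounded independently of $d$. When $d>m$, our bounds agree up to constants and an additive term $\varepsilon^{-2}(\log^*(1/\varepsilon))^3$.
- For $\rho=1/2$ a term $d/\varepsilon$ is added. The same sample size is needed to know a common descent direction at every point with $\gamma(x)>\varepsilon$. In high dimension, reaching the Pareto set from everywhere is therefore cheaper than knowing a way down from everywhere.
- For $\rho=1$ the cost is of order $d/\varepsilon^2$, that of uniform approximation.

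Several ingredients come from earlier work. The closest is [2], from which we take the observation that the gap between a convex function and its linearization has small variance when it has small mean. Averaged linearizations serve as lower bounds in [10], and the auxiliary subgradient sequence in Proposition 2 is a device of [14]. Levels and control variates follow [8, 9]. Sampling the objectives is Maurey's method [15], which Wang [21] uses at several scales to treat all weights in tabular reinforcement learning. Our examples use random bumps of the kind introduced by Feldman [6]. The new element is a chain of affine lower bounds, each serving as control variate for the next, which replaces the unknown objective values at the initial point.

Section 2 gives the definitions. Section 3 presents the algorithm and proves the upper bounds. Section 4 proves the lower bounds.

## 2 Preliminaries

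Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, $X\subset\mathbb B$ a nonempty closed convex set, and $\Pi_X$ the projection on $X$. Let $\Delta$ be the probability simplex of $\mathbb R^m$, with $m\ge2$. For $v\in\mathbb R^m$ and $\lambda\in\Delta$ we write $v_\lambda=\sum_i\lambda_iv_i$. Vector inequalities are componentwise, and a scalar added to a vector is added to each component. The letters $c,C$ denote positive absolute constants, and $\log^*$ is the iterated logarithm.

Let $F=(F_1,\dots,F_m)$ have convex 1-Lipschitz components. The function $V(\lambda)=\min_XF_\lambda$ is concave.

**Definition 1** The *gap* of $x\in X$ is $\gamma(x)=\max_{y\in X}\min_i\,(F_i(x)-F_i(y))$.

This is a standard merit function [20]. It vanishes exactly at the weakly Pareto optimal points, and
$$0\le\gamma(x)\le F_\lambda(x)-V(\lambda)\le2\qquad(\lambda\in\Delta).\tag{2}$$

**Definition 2** A *descent map* with accuracy $\varepsilon$ and gain $\rho$ is a map $R:X\to X$ such that, for all $x\in X$,
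$$\gamma(R(x))\le\varepsilon,\qquad F(R(x))\le F(x)-\rho\gamma(x)+\varepsilon .$$

The image of $R$ represents the whole Pareto set: all its points are nearly weakly optimal, and every Pareto optimal point is dominated up to $\varepsilon$ by one of them.

**Definition 3** A *descent field* with accuracy $\varepsilon$ assigns to each $x$ with $\gamma(x)>\varepsilon$ a vector $v$ such that, for small $t>0$, $x+tv\in X$ and $F_i(x+tv)<F_i(x)$ for all $i$.

If $R$ has accuracy $\varepsilon/2$ and gain $1/2$, then $R(x)-x$ is such a field, by convexity. We shall use two classical regret bounds.

**Lemma 1** [23] *If $y_1\in X$ and $y_{s+1}=\Pi_X(y_s-\alpha v_s)$, then for every $y\in X$*
$$\sum_{s=1}^N\langle v_s,y_s-y\rangle\le\frac{\|y_1-y\|^2}{2\alpha}+\frac\alpha2\sum_{s=1}^N\|v_s\|^2 .$$

**Lemma 2** [3, Theorem 2.2] *Let $v:\Delta\to[-B,B]^m$, $\eta>0$ and $N\ge2B^2\eta^{-2}\log m$. Define $\lambda^t\in\Delta$ by $\lambda^t_i\propto\exp(\eta B^{-2}\sum_{s<t}v_i(\lambda^s))$. Then*
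$$\max_i\frac1N\sum_{t=1}^Nv_i(\lambda^t)\le\frac1N\sum_{t=1}^N\langle\lambda^t,v(\lambda^t)\rangle+\eta .$$

## 3 The multilevel descent algorithm

### 3.1 Probabilistic prerequisites

There are two sources of randomness. The first is a sample of independent copies of a random variable $W$. The second is a sequence $I$ of independent indices in $\{1,\dots,m\}$, drawn from a weight $\lambda\in\Delta$. We write $\mathbb P_\lambda$ and $\mathbb E_\lambda$ for probability and expectation over the indices, the sample being fixed. We write $\mathbb E_W$ for expectation over a new copy of $W$.

**Lemma 3** *Let $Z,Z'$ be random variables in $[0,4]$, $h=Z-Z'$ and $0<\theta\le1$. Then*
$$\mathbb E\exp\Big(\tfrac\theta4\big[\pm(h-\mathbb Eh)-\theta\,\mathbb E(Z+Z')\big]\Big)\le1 .$$

*Proof* We have $e^t\le1+t+t^2$ for $|t|\le1$, and $h^2\le4(Z+Z')$. Hence $\mathbb Ee^{\pm\theta h/4}\le\exp(\pm\frac\theta4\mathbb Eh+\frac{\theta^2}4\mathbb E(Z+Z'))$. □

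The next lemma, based on Shtarkov's sum [18], treats all the weights at once.

**Lemma 4** *Let $\Lambda(I)\ge0$ depend on the sample and on $I\in\{1,\dots,m\}^k$. Suppose that $\mathbb Ee^{\Lambda(I)}\le M$ for each fixed $I$, where $M\ge5$. Let $0<\delta<1$ and $u=\log\big(\binom{m+k}mM/\delta\big)$. With probability at least $1-\delta$, we have $(\mathbb E_\lambda\Lambda^2)^{1/2}\le2u$ for all $\lambda\in\Delta$.*

*Proof* Let $Q(I)=\max_\lambda\mathbb P_\lambda(I)$. Group the sequences by the number of occurrences of each index. There are at most $\binom{m+k}m$ groups. Within a group the same $\lambda$ attains the maximum, so $Q$ sums to at most one over it. By Markov's inequality, $\sum_IQ(I)e^{\Lambda(I)}\le e^u$ with probability at least $1-\delta$. In that case $\mathbb P_\lambda(\Lambda>u+t)\le e^{-t}$ for every $\lambda$, and $(\mathbb E_\lambda\Lambda^2)^{1/2}\le u+\sqrt2\le2u$. □

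### 3.2 Problem statement

We consider the problem
$$\min_{x\in X}\{F_1(x),\dots,F_m(x)\},\qquad F_i(x)=\mathbb E f_i(x,W),$$
under the following assumptions.

- H1 The set $X\subset\mathbb B$ is nonempty, closed and convex.
- H2 Each $f_i(\cdot,w)$ is convex and 1-Lipschitz on $\mathbb R^d$.
- H3 The $f_i$ and some subgradient selections $g_i(x,w)$ are jointly measurable, and $f_i(0,W)$ is integrable.

Other radii and Lipschitz constants are obtained by scaling. Subtracting $f_i(0,w)$ does not affect Definitions 1–3, so we take $f_i(0,w)=0$.

A procedure knows $X$, the $f_i$ and the $g_i$, but not the law of $W$. It receives $n$ independent copies of $W$ and may use each at any number of design points. Let $n^*$ be the least $n$ for which some procedure returns a descent map with accuracy $\varepsilon$ and gain $\rho$, with probability at least $1-\delta$, for every such problem with the given $m$ and $d$. One event must serve all initial points, so these may be chosen after the sample is seen.

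**Definition 4** An *$(\eta,\rho)$-model* assigns to each $\lambda\in\Delta$ a point $\hat x(\lambda)\in X$, a vector $\hat y(\lambda)\in\mathbb R^m$ and a function $L(\cdot\,;\lambda):X\to\mathbb R^m$. The entries of $\hat y$ and $L$ must have a known bound, and for all $\lambda$ and $x$
$$F(\hat x(\lambda))\le\hat y(\lambda)+\eta,\qquad\langle\lambda,\hat y(\lambda)\rangle\le V(\lambda)+\eta,\tag{3}$$
$$L(x;\lambda)\le F(x)+\eta,\qquad\langle\lambda,L(x;\lambda)\rangle\ge(1-\rho)V(\lambda)+\rho F_\lambda(x)-\eta.\tag{4}$$

When $\rho=0$, the vector $L(x;\lambda)$ may be far from $F(x)$.

**Proposition 1** *An $(\eta,\rho)$-model yields a descent map with accuracy $8\eta$ and gain $\rho$.*

*Proof* Fix $x$. Apply Lemma 2 to $v(\lambda)=\hat y(\lambda)-L(x;\lambda)$, and let $z$ be the average of the $\hat y(\lambda^t)$. By (2)–(4), $\langle\lambda,v(\lambda)\rangle\le2\eta-\rho\gamma(x)$ for all $\lambda$. Lemma 2 and the first inequalities in (4) and (3) give
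$$z\le F(x)-\rho\gamma(x)+4\eta,\qquad z_\lambda\ge V(\lambda)-\eta\quad(\lambda\in\Delta).\tag{5}$$

Apply Lemma 2 again, to $v(\lambda)=\hat y(\lambda)-z$. Call the new weights $\mu^t$ and their average $\mu$, and let $R(x)$ be the average of the $\hat x(\mu^t)$. Convexity of $F_i$, (3) and concavity of $V$ give
$$F_i(R(x))-z_i\le3\eta+V(\mu)-z_\mu\qquad(i=1,\dots,m).$$
Averaging with weights $\mu_i$ gives $F_\mu(R(x))\le V(\mu)+3\eta$, so $\gamma(R(x))\le3\eta$. By (5) the right-hand side is at most $4\eta$, so $F(R(x))\le F(x)-\rho\gamma(x)+8\eta$. □

### 3.3 The algorithm

The inputs are $\delta\in(0,1/2]$, a power of two $K\ge4$, and a gain $\rho\le1-\tau$, where $\tau=K^{-1/2}$. Put $K'=K$ if $\rho\le1/2$. Otherwise let $K'$ be the least power of two that is at least $\max\{2,(1-\rho)^2K\}$. With $\sigma=\sqrt{K'/K}$ we have
$$\sigma/2\le1-\rho\le\sigma\le1.\tag{6}$$

Level $j$ has $k_j$ steps of size $\alpha_j=k_j^{-1/2}$, where
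$$k_0=1,\qquad k_j=\min\big\{K',\;k_{j-1}2^{\lceil(k_{j-1}/m)^{1/4}\rceil}\big\}.$$
The last level $J$ is the first with $k_J=K'$. Thus $k_j\ge2k_{j-1}$ and $\alpha_J=\tau/\sigma$. For $1\le j\le J$ put
$$u_j=\log\Big(\tbinom{m+2k_j}m\frac{5m\,2^{j+1}}\delta\Big),\qquad c_j=(1+\alpha_{j-1}u_j)^{1/3},\qquad p_j=\frac{c_j}{\sum_lc_l},$$
$$\theta_j=\frac{p_j\tau}{64\,\alpha_{j-1}},\qquad b_j=\Big\lceil\frac{c_j^3K}{p_j^2k_j}\Big\rceil,\qquad N_j=k_jb_j .$$
Finally put $\theta_0=0$, $\omega_j=16(\theta_j+\theta_{j+1})/\sigma$ for $0\le j<J$, and $\omega_J=1-\sum_{j<J}\omega_j$. These definitions give
$$\sum_{j=1}^J\theta_j\le\frac\sigma{64},\qquad\sum_{j=1}^J\theta_j\alpha_{j-1}=\frac\tau{64},\qquad\omega_J\ge\frac{16\theta_J}\sigma,\qquad\sum_{j=0}^J\omega_j\alpha_j\le\frac{3\tau}{2\sigma}.\tag{7}$$

Write $\ell_i(y;x,w)=f_i(x,w)+\langle g_i(x,w),y-x\rangle$. Steps 2–4 below form one *run* with weight $\lambda$.

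1. Draw once, for use in all runs, independent batches $S_{j,t}$ of size $b_j$, for $1\le j\le J$ and $1\le t\le k_j$. If $\rho>0$, draw a further batch $S'$ of size $N'=\lceil\rho\,(u_J+d\log(3/\tau))/(\sigma\tau)\rceil$.

2. Set $a_i^0=\hat A_i^0=-1$. For $j=1,\dots,J$, start from a fixed point $x_{j,1}\in X$. For $t=1,\dots,k_j$, form the affine functions
$$M_{j,t,i}(y)=\hat A_i^{j-1}(y)+\frac1{b_j}\sum_{w\in S_{j,t}}\big[\ell_i(y;x_{j,t},w)-a_i^{j-1}(y,w)\big],$$
draw an index $i_{j,t}$ from $\lambda$, and set $x_{j,t+1}=\Pi_X(x_{j,t}-\alpha_j\nabla M_{j,t,i_{j,t}})$. At the end of the level set
$$a_i^j(y,w)=\frac1{k_j}\sum_t\ell_i(y;x_{j,t},w),\quad\hat A_i^j=\frac1{k_j}\sum_tM_{j,t,i},\quad\hat U_i^j=\frac1{k_j}\sum_tM_{j,t,i}(x_{j,t}).$$

3. Mix the levels: $a=\sum_{j=0}^J\omega_ja^j$ and $\hat A=\sum_{j=0}^J\omega_j\hat A^j$. Let $\hat D(y)$ be the mean of $f(y,w)-a(y,w)$ over $w\in S'$, with $\hat D=0$ if $\rho=0$. Put $\hat L=\hat A+\rho(1+\sigma/4)\hat D$.

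4. If $\rho\le1/2$, put $\bar x=k_J^{-1}\sum_tx_{J,t}$ and $Y=2\hat U^J-\hat A(\bar x)$. If $\rho>1/2$, put $\hat H=\hat A+(1+\sigma/4)\hat D$, let $\bar x$ be the least-norm minimizer of the convex function $\hat H_\lambda$ on $X$, and put $Y=\hat H(\bar x)$.

5. Define $\hat x(\lambda)=\mathbb E_\lambda\bar x$, $\hat y(\lambda)=\mathbb E_\lambda Y$ and $L(x;\lambda)=\mathbb E_\lambda\hat L(x)$. Return the map of Proposition 1, with $\eta$ a large constant times $\tau$.

*Remark 1* A level with $k$ steps depends on $\lambda$ only through at most $2k$ indices. The previous level reduces the relevant variances to order $k^{-1/2}$. The product of these two quantities is the source of the square root in (1).

### 3.4 Convergence

For $1\le k\le m$ let $\Phi(k)=\sqrt k\log(em/k)$, and let $\kappa=\min\{m,\varepsilon^{-2}\}$.

**Theorem 1** *Under H1–H3, let $m\ge2$, $d\ge1$ and $\varepsilon,\delta\in(0,1/2]$.*

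1. *For $\rho=0$,*
$$n^*\le C\varepsilon^{-2}\big(\Phi(\kappa)+\log(1/\delta)+(\log^*(1/\varepsilon))^3\big).$$
2. *For every $\rho\in[0,1]$,*
$$n^*\le C\big(\Psi\log(m/\varepsilon)+\varepsilon^{-2}\log(1/\delta)\big).$$

*Both bounds are attained by the algorithm of Sect. 3.3 with suitable inputs.*

The proof rests on three intermediate results. They involve the quantities
$$A_i^j(y)=\mathbb E_Wa_i^j(y,W),\qquad D_i^j=F_i-A_i^j,$$
$$U_i^j=\frac1{k_j}\sum_tF_i(x_{j,t}),\qquad T_i=\sum_{j=1}^J\theta_j(D_i^{j-1}+D_i^j).$$
On $\mathbb B$ we have $0\le f_i-\ell_i\le4$ and $0\le f_i-a_i^j\le4$. Hence $D_i^j$ is convex and 2-Lipschitz, with $0\le D_i^j\le4$ and $0\le T_i\le1$ on $\mathbb B$.

**Proposition 2** *There is a function $\beta\ge0$ of the sample and the indices such that, for all $i$, all $1\le j\le J$ and all $y\in\mathbb B$,*
$$|\hat A_i^j(y)-A_i^j(y)|\le T_i(y)+\beta,\qquad|\hat U_i^j-U_i^j|\le\frac1{k_j}\sum_tT_i(x_{j,t})+\beta.\tag{8}$$
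*On an event of probability at least $1-\delta/2$, we have $\mathbb E_\lambda\beta^2\le C\tau^2$ for all $\lambda$.*

*Proof* Fix the index sequence, a level $j$ and an objective $i$. List the samples of the level as $w_1,\dots,w_N$ in order of use, where $N=N_j$. Let $z_s$ be the iterate at which $w_s$ is used. Both $z_s$ and $a_i^{j-1}$ are determined by the samples preceding $w_s$. Define
$$h_s(y,w)=\ell_i(y;z_s,w)-a_i^{j-1}(y,w),\qquad q_s(y)=D_i^{j-1}(y)+F_i(y)-\mathbb E_W\ell_i(y;z_s,W),$$
$$\chi_s^\pm(y)=\pm\big(h_s(y,w_s)-\mathbb E_Wh_s(y,W)\big)-\theta_jq_s(y).$$
Let $y_s\in\mathbb B$ be determined by the samples preceding $w_s$. Apply Lemma 3 conditionally at each step, with $Z=f_i-a_i^{j-1}$ and $Z'=f_i-\ell_i$ evaluated at $y_s$. This gives
$$\mathbb E\exp\Big(\frac{\theta_j}4\sum_s\chi_s^\pm(y_s)\Big)\le1.\tag{9}$$

For each sign we use two sequences. The first is $y_s=z_s$. The second is projected supergradient ascent on $\mathbb B$ for the functions $\chi_s^\pm$, started at $0$ with step $1/(8\sqrt N)$. These functions are concave and 8-Lipschitz. By Lemma 1, the second sequence satisfies
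$$\max_{y\in\mathbb B}\sum_s\chi_s^\pm(y)\le\sum_s\chi_s^\pm(y_s)+8\sqrt N .$$

Let $e^{\Lambda_j}$ be one plus the sum of the $4m$ exponentials in (9), over objectives, signs and sequences. Put
$$\beta_j=\frac8{\sqrt{N_j}}+\frac{4\Lambda_j}{\theta_jN_j},\qquad\beta=\sum_j\beta_j,\qquad E_i^j=\hat A_i^j-A_i^j .$$
The mean of the $q_s$ is $D_i^{j-1}+D_i^j$, and $q_s(z_s)=D_i^{j-1}(z_s)$. The second and first sequences give, respectively,
$$|E_i^j(y)-E_i^{j-1}(y)|\le\theta_j(D_i^{j-1}+D_i^j)(y)+\beta_j,$$
$$\Big|\hat U_i^j-U_i^j-\frac1{k_j}\sum_tE_i^{j-1}(x_{j,t})\Big|\le\frac{\theta_j}{k_j}\sum_tD_i^{j-1}(x_{j,t})+\beta_j .$$
Since $E_i^0=0$, summing over the levels proves (8).

The variable $\Lambda_j$ depends on at most $2k_j$ indices, and $\mathbb Ee^{\Lambda_j}\le5m$ for each fixed sequence. By Lemma 4, outside an event of probability $\delta2^{-j-1}$ we have $(\mathbb E_\lambda\Lambda_j^2)^{1/2}\le2u_j$ for all $\lambda$. As $N_j\ge(1+\alpha_{j-1}u_j)/(p_j\tau)^2$, this implies $(\mathbb E_\lambda\beta_j^2)^{1/2}\le520\,p_j\tau$. Sum over $j$. □

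**Proposition 3** *On the event of Proposition 2, for each $\lambda$ there is a function $s\ge0$ of the indices such that*
$$\hat U^J_\lambda-s\le V(\lambda)\le\min_X\hat A_\lambda+s,\qquad\mathbb E_\lambda s\le C\tau/\sigma .$$

*Proof* The gradient norm of an affine function is at most its maximum modulus on $\mathbb B$. So (8) gives $\|\nabla\hat A_i^j\|\le2+\beta$, and hence $\|\nabla M_{j,t,i}\|\le4+\beta$.

Fix $j$. Put $v_t=\nabla M_{j,t,i_{j,t}}$ and $\xi_t=\sum_i\lambda_i\nabla M_{j,t,i}-v_t$. Under $\mathbb P_\lambda$ the $\xi_t$ are martingale differences, with $\mathbb E_\lambda\|\xi_t\|^2\le\mathbb E_\lambda\|v_t\|^2\le C$. By Lemma 1, for all $y\in X$,
$$\hat U_\lambda^j-\hat A_\lambda^j(y)=\frac1{k_j}\sum_t\langle v_t+\xi_t,x_{j,t}-y\rangle\le r_j,\tag{10}$$
where
$$r_j=2\alpha_j+\frac{\alpha_j}{2k_j}\sum_t\|v_t\|^2+\frac1{k_j}\Big|\sum_t\langle\xi_t,x_{j,t}\rangle\Big|+\frac1{k_j}\Big\|\sum_t\xi_t\Big\| .$$
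Orthogonality of martingale differences gives $\mathbb E_\lambda r_j\le C\alpha_j$.

Now define
$$G=F_\lambda-V(\lambda),\quad\bar G_j=U_\lambda^j-V(\lambda),\quad s_j=\max_X(D_\lambda^j-2G),\quad\Sigma=\sum_{j=1}^J\theta_j(s_{j-1}+s_j).$$
Here $\min_XG=0$, $\bar G_j\ge0$ and $s_j\in[0,4]$. By (7), $T_\lambda\le G/2+\Sigma$ on $X$. Thus (8) gives, on $X$,
$$|\hat A_\lambda^j-A_\lambda^j|\le\tfrac12G+\Sigma+\beta,\qquad|\hat U_\lambda^j-U_\lambda^j|\le\tfrac12\bar G_j+\Sigma+\beta.\tag{11}$$
Insert (11) in (10), and use the identity $U_\lambda^j-A_\lambda^j=\bar G_j-G+D_\lambda^j$. We obtain
$$s_j+\tfrac12\bar G_j\le r_j+2\beta+2\Sigma.\tag{12}$$

Hence $\mathbb E_\lambda s_j\le C\alpha_j+2\mathbb E_\lambda\Sigma$. This also holds for $j=0$, since $\alpha_0=1$. Substituting in the definition of $\Sigma$ and using (7) gives $\mathbb E_\lambda\Sigma\le C\tau+\frac12\mathbb E_\lambda\Sigma$. Therefore $\mathbb E_\lambda\Sigma\le C\tau$, and (12) gives $\mathbb E_\lambda\bar G_J\le C\alpha_J$.

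By (10) and (11), $\hat A_\lambda^j\ge V(\lambda)-r_j-\Sigma-\beta$ on $X$. This holds for $j=0$ with $r_0=2$. Also $\hat U_\lambda^J\le V(\lambda)+\frac32\bar G_J+\Sigma+\beta$. Take $s=\sum_{j=0}^J\omega_jr_j+\frac32\bar G_J+\Sigma+\beta$, and use the last inequality in (7). □

**Proposition 4** *Let $\bar k=\min\{m,K'\}$. The algorithm draws at most*
$$CK\big(\Phi(\bar k)+\log(1/\delta)+(\log^*K)^3\big)+\frac{\rho\,d\log(3/\tau)}{(1-\rho)\tau}\tag{13}$$
*samples.*

*Proof* We have $\sum_jN_j\le K(\sum_jc_j)^3+2K$. Also $u_J/(\sigma\tau)=K\alpha_Ju_J\le Kc_J^3$, and by (6) the part of $N'$ involving $d$ is at most the last term of (13). It remains to bound $\sum_jc_j$.

Let $t_j=\alpha_{j-1}\log\binom{m+2k_j}m$. Since $\alpha_j\le2^{-j/2}$,
$$\sum_jc_j\le J+C\log^{1/3}(m/\delta)+\sum_jt_j^{1/3}.$$
We use $\binom ab\le(ea/b)^b$ and distinguish two kinds of level.

If $k=k_{j-1}\le m$, then $k_j=2k$ and
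$$t_j\le C\Phi(k)\le C\Phi(\bar k)\sqrt{k/\bar k}\,\log(e\bar k/k).$$
The cube roots of these terms sum to at most $C\Phi(\bar k)^{1/3}$. There are at most $1+\log_2\bar k$ such levels.

If $q=k_{j-1}/m>1$, then $\bar k=m$ and $\log\binom{m+2k_j}m\le Cmq^{1/4}$. So $t_j\le C\sqrt m\,q^{-1/4}$. As $q$ at least doubles at each level, the cube roots again sum to at most $C\Phi(\bar k)^{1/3}$. Except at the last level, $q$ is replaced by at least $q\,2^{q^{1/4}}$, so there are at most $C\log^*K$ such levels.

Finally, both $(1+\log_2\bar k)^3$ and $\log m$ are at most $C\Phi(\bar k)$. □

*Proof of Theorem 1* We show that step 5 defines a $(C\tau,\rho)$-model with probability at least $1-\delta$. Its entries are always bounded by $CJ$, since each level changes $\hat A_i^j$ by at most 4 on $\mathbb B$.

Put $A=\sum_j\omega_jA^j$ and $D=F-A=\sum_j\omega_jD^j$. The choice of the $\omega_j$ gives $T_i\le\sigma D_i/16$. By (8),
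$$|\hat A_i-A_i|\le\tfrac\sigma{16}D_i+\beta\quad\text{on }X.\tag{14}$$

*The last batch.* Suppose $\rho>0$. Take a $\tau$-net $\mathcal N\subset X$ with at most $(3/\tau)^d$ points, and put $\theta=\sigma/16$. Let $e^{\Lambda'}$ be one plus the sum, over $i$, both signs and $y\in\mathcal N$, of
$$\exp\Big(\tfrac{\theta N'}4\big[\pm(\hat D_i(y)-D_i(y))-\theta D_i(y)\big]\Big).$$
For fixed indices, $S'$ is independent of $a$. Lemma 3 with $Z'=0$ then gives $\mathbb Ee^{\Lambda'}\le3m|\mathcal N|$. By Lemma 4, with probability at least $1-\delta/2$ we have $\mathbb E_\lambda\Lambda'\le2(u_J+d\log(3/\tau))$ for all $\lambda$. Both $\hat D_i$ and $D_i$ are 2-Lipschitz. With $\beta'=5\tau+4\Lambda'/(\theta N')$, it follows that
$$|\hat D_i-D_i|\le\tfrac\sigma{16}D_i+\beta'\quad\text{on }X,\qquad\rho\,\mathbb E_\lambda\beta'\le C\tau.\tag{15}$$
We now work on both good events. If $\rho=0$, the terms containing $\hat D$ or $\beta'$ are absent. We shall use the inequality
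$$(1+\sigma/4)(1-\sigma/16)\ge1+\sigma/16.\tag{16}$$

*Inequalities (4).* Let $r=\rho(1+\sigma/4)$. By (6), $r\le1-\sigma/4$. So (14) and (15) give
$$\hat L_i\le F_i-\big(1-\tfrac\sigma{16}-r(1+\tfrac\sigma{16})\big)D_i+\beta+r\beta'\le F_i+\beta+r\beta' .$$
Next write $\hat L=(1-\rho)\hat A+\rho\hat A+r\hat D$. Bound the first term by Proposition 3 and the other two by (14)–(16). This gives
$$\hat L_\lambda\ge(1-\rho)(V(\lambda)-s)+\rho F_\lambda-\beta-r\beta' .$$
Apply $\mathbb E_\lambda$. Since $1-\rho\le\sigma$, (4) holds with $\eta=C\tau$.

*Inequalities (3) for $\rho\le1/2$.* Here $\sigma=1$. By convexity, $P_i=U_i^J-A_i(\bar x)\ge D_i(\bar x)\ge0$. The second bound in (8) gives $\hat U_i^J\ge U_i^J-P_i/16-\beta$. Together with (14), this yields
$$Y_i\ge U_i^J+P_i-\tfrac3{16}P_i-3\beta\ge F_i(\bar x)-3\beta .$$
Proposition 3 gives $Y_\lambda\le V(\lambda)+3s$. Apply $\mathbb E_\lambda$ and Jensen's inequality to obtain (3).

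*Inequalities (3) for $\rho>1/2$.* Now $\mathbb E_\lambda\beta'\le C\tau$. By (14)–(16),
$$F-\beta-2\beta'\le\hat H\le F+\tfrac\sigma2D+\beta+2\beta'\quad\text{on }X.$$
Let $x^*$ minimize $F_\lambda$. Proposition 3 and (14) give $D_\lambda(x^*)\le s+D_\lambda(x^*)/16+\beta$, so $D_\lambda(x^*)\le2(s+\beta)$. Therefore
$$Y\ge F(\bar x)-\beta-2\beta',\qquad Y_\lambda\le\hat H_\lambda(x^*)\le V(\lambda)+\sigma s+2\beta+2\beta' ,$$
and (3) follows as before.

*Choice of the inputs.* By Proposition 1, the algorithm returns a descent map with accuracy $C\tau$ and gain $\rho$. A requested gain above $1-\tau$ can be replaced by $1-\tau$, which by (2) costs $2\tau$ in accuracy. We take for $K$ the least power of two above $C\varepsilon^{-2}$, with $C$ large enough. For $\rho=0$, (13) proves the first statement.

For the second, note that $\Phi(\bar k)\le\sqrt{\bar k}\log(em)$. If $d\ge\min\{m,K/4\}$, then $\bar k\le C\min\{m,d,\varepsilon^{-2}\}$, and (13) gives the result. Otherwise run the algorithm with the gain $\rho'=\max\{\rho,1-\tau\sqrt d\}>1/2$. A map with gain $\rho'$ also has gain $\rho$. We now have $K'\le2(1-\rho')^2K\le2d$. If $\rho'>\rho$, the last term of (13) is at most $K\sqrt d\log(3/\tau)$. So (13) gives the result in this case too. □

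*Remark 2* The expectations in step 5 are finite sums, and they need not be computed exactly. Given $x$, Proposition 1 calls the model $O(J^2\tau^{-2}\log m)$ times. Replace each call by an average of independent runs on the same sample. Hoeffding's inequality, applied to $Y_i$, $\hat L_i(x)$ and $F_i(\bar x)$, shows that $O(J^2\tau^{-2}\log(m/(\tau\delta')))$ runs per call preserve (3) and (4) up to $O(\tau)$ at all the calls, with probability at least $1-\delta'$. For $\rho=0$, descent from a given point therefore takes a number of function values, subgradients and projections that is polynomial in $m$, $1/\varepsilon$ and $\log(1/(\delta\delta'))$.

## 4 Illustration

Two academic examples show that no procedure can do much better.

**Theorem 2** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $m\ge2$, $d\ge3$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/4$.*

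1. *If $d>m$, then $n^*\ge c\,\varepsilon^{-2}(\Phi(\kappa)+\log(1/\delta))$ for every $\rho$.*
2. *If $\rho=0$ or $600\varepsilon\le\rho\le1$, then $n^*\ge c\Psi$.*
3. *A procedure that returns a descent field with accuracy $\varepsilon$, with probability at least $1-\delta$ for every problem satisfying H1–H3, needs at least $c\big(\varepsilon^{-2}\sqrt{\min\{m,d,\varepsilon^{-2}\}}+d/\varepsilon\big)$ samples.*

For $\delta=1/4$, Theorem 1 with $\rho=1/2$ attains the third bound up to a factor $C\log(m/\varepsilon)$.

Both examples use the same noise. Let $0<p\le1/2$, $0<\nu\le1$ and $\xi\in\{\pm1\}^M$. The vector $W\in\{0,\pm1\}^M$ has independent coordinates, with
$$\mathbb P(W^l=\pm1)=p(1\pm\nu\xi_l)/2 .$$

**Lemma 5** *Let $M\ge2$ and $\delta\le1/4$. A procedure that recovers every $\xi$ with probability at least $1-\delta$ needs $n\ge\log(M/\delta)/(20p\nu^2)$ samples.*

*Proof* The two laws of $W^l$ have Hellinger affinity $1-p+p\sqrt{1-\nu^2}\ge1-p\nu^2$. By Le Cam's inequality, the Bayes error $\pi$ for one uniform sign satisfies
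$$\pi\ge\tfrac14(1-p\nu^2)^{2n}\ge\tfrac14e^{-4np\nu^2}.$$
Under the uniform prior on $\xi$ the posterior is a product, so the best probability of success is $(1-\pi)^M$. Hence $M\pi\le-\log(1-\delta)\le5\delta/4$. Since $M/\delta\ge8$, we get $4np\nu^2\ge\log(M/(5\delta))\ge\frac15\log(M/\delta)$. □

We also need a packing. Let $N\ge2$, and let $k=1$ or $k\le N/16$. There are subsets $G_1,\dots,G_M$ of $\{1,\dots,N\}$, each of size $k$, with pairwise intersections of size at most $k/2$ and
$$M\ge2,\qquad\log M\ge ck\log(eN/k).\tag{17}$$
For $k=1$, take the singletons. Otherwise form $k$ disjoint groups of size $q=\lfloor N/k\rfloor\ge16$, and consider the $q^k$ sets with one element in each group. Each shares more than $k/2$ elements with at most $2^kq^{k/2}$ of these sets. A greedy choice gives $M\ge(q/4)^{k/2}\ge q^{k/4}$.

Put $v_l=\mathbf 1_{G_l}/\sqrt k$ and $r_l=\langle v_l,u\rangle$. For $l\ne l'$ we have $\|v_l+v_{l'}\|\le\sqrt3<7/4$. So a point $u$ of the unit ball has $r_l>7/8$ for at most one $l$. Fix a smooth convex function $\varphi$ that equals $\max\{t,0\}$ for $|t|\ge1/64$. It is nonnegative and 1-Lipschitz.

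The examples are 3-Lipschitz and lie in $2\mathbb B$. Replacing $X$ by $X/2$ and $f_i(x,w)$ by $f_i(2x,w)/6$ restores H1–H3 and divides the accuracy by 6. We work before this scaling, so the condition $\rho\ge600\varepsilon$ reads $\rho\ge100\varepsilon$. We assume $\varepsilon\le1/512$. Lower bounds pass to larger $m$ and $d$ by repeating an objective and adding zero coordinates.

*First example: the number of objectives.* Take $N=m$ and an admissible $k\le(512\varepsilon)^{-2}$. Put $p=1/(2\sqrt k)$ and $\nu=256\varepsilon/p\le1$. On $X=\{(u,\zeta)\in\mathbb R^m\times[0,1]:\|u\|\le1\}$, let
$$f_i((u,\zeta),w)=-u_i+\max_l\,|w^l|\,\varphi\Big(r_l-\frac{29}{32}+\frac{w^l\zeta}{64}\Big).$$
The $l$th term vanishes unless $r_l>7/8$, so on $X$ the maximum is a sum. Thus $F_i=-u_i+\sum_lH_l(r_l,\zeta)$, where $H_l\ge0$ is $p$-Lipschitz in its first argument and
$$H_l(r,\zeta)=p(r-29/32)+4\varepsilon\xi_l\zeta\qquad(r\ge15/16).\tag{18}$$
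Let $\zeta_l=(1-\xi_l)/2$, and let $\lambda$ be uniform on $G_l$. Then $u_\lambda=2pr_l$, and so
$$F_\lambda(u,\zeta)-F_\lambda(v_l,\zeta_l)\ge p(1-r_l)+4\varepsilon|\zeta-\zeta_l|,\tag{19}$$
with equality when $u=v_l$.

Start from $x=(v_l,1/2)$, where both sides of (19) equal $2\varepsilon$. Let $(u,\zeta)$ be the image of $x$ under a descent map. There the left side of (19) is at most $3\varepsilon$, so $1-r_l\le3\varepsilon/p<1/16$. By (18), moving $\zeta$ to $\zeta_l$ lowers every objective by $4\varepsilon|\zeta-\zeta_l|$. Since $\gamma(u,\zeta)\le\varepsilon$, we get $|\zeta-\zeta_l|\le1/4$. The map thus reveals every $\xi_l$.

A descent field does so too. Indeed $\gamma(x)\ge2\varepsilon$, and by (19) a common descent direction at $x$ must move $\zeta$ towards $\zeta_l$.

Since $p\nu^2=2^{17}\varepsilon^2\sqrt k$, Lemma 5 and (17) give, in both cases,
$$n\ge\frac c{\varepsilon^2}\Big(\Phi(k)+\frac{\log(1/\delta)}{\sqrt k}\Big).$$
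Take first $k=1$, and then $k=\max\{1,\lfloor\min\{m/16,(512\varepsilon)^{-2}\}\rfloor\}$, which lies in $[c\kappa,\kappa]$. This proves statement 1. The same example with $\min\{m,d-1\}$ objectives gives the first term in statements 2 and 3.

*Second example: the gain.* Suppose $\rho\ge100\varepsilon$. Take $N=d-1$ and $k=\max\{1,\lfloor N/16\rfloor\}$, so that $\log M\ge cd$. On $X=\{(u,\zeta)\in\mathbb R^{d-1}\times[-1,1]:\|u\|\le1\}$, consider the two objectives
$$f_1=\zeta+\max_l\mathbf 1_{\{w^l=1\}}\,\varphi(r_l-29/32),\qquad f_2=-\zeta+\max_l\mathbf 1_{\{w^l=-1\}}\,\varphi(r_l-29/32).$$
Put
$$t=\min\{\rho,\,1-\rho+100\varepsilon\},\qquad\nu=1-\rho+t,\qquad b=2\varepsilon/t,\qquad p=64b/3 .$$
Then $\nu\le1$, and $p\le1/2$ because $t\ge100\varepsilon$.

At $x=(v_l,0)$ we have $F(x)=(b+b\nu\xi_l,\;b-b\nu\xi_l)$. Comparison with the point $(0,b\nu\xi_l)$ shows that $\gamma(x)\ge b$. Moreover $F_1\ge\zeta$ and $F_2\ge-\zeta$ everywhere. So the image $(u,\zeta)$ of $x$ under a descent map satisfies
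$$|\zeta-b\nu\xi_l|\le(1-\rho)b+\varepsilon<b\nu .$$
The sign of $\zeta$ is therefore $\xi_l$. We have $\nu\le100(1-\rho+\varepsilon)$ and $t\ge\rho(1-\rho+\varepsilon)/2$. Lemma 5 gives
$$n\ge\frac{c\,d\,t}{\varepsilon\nu^2}\ge\frac{c\,\rho\,d}{\varepsilon(1-\rho+\varepsilon)},$$
which completes statement 2.

For statement 3, use this example with $\rho=1/2$, so that $\nu=1$ and $\gamma(x)\ge b=4\varepsilon$. If $\xi_l=1$, then $F_2(x)=0$, and a common descent direction must increase $\zeta$. If $\xi_l=-1$, it must decrease $\zeta$. A descent field thus reveals $\xi$, and Lemma 5 gives $n\ge cd/\varepsilon$. This ends the proof of Theorem 2. □

Both examples are smooth on $X$, so the lower bounds are not caused by nonsmoothness.

## 5 Conclusion

For convex Lipschitz objectives on a bounded convex set, one sample of dimension-free size is enough to move every point to an $\varepsilon$-weakly Pareto optimal point, with a loss of at most $\varepsilon$ in each objective. In this sense the aim of [16], to construct the Pareto set by descent without knowing the mean objectives, can be met with no growth condition. A field of common descent directions, or a fixed positive gain, requires a sample size that grows linearly with the dimension.

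Some gaps remain. The bounds in terms of $\Psi$ differ by a factor $\log(m/\varepsilon)$, and we do not know whether the $\log^*$ term in Theorem 1 is needed. By (2), a gain $\rho\le\varepsilon/4$ is obtained from gain zero at accuracy $\varepsilon/2$. The threshold at which the dimension enters therefore lies between $\varepsilon/4$ and $600\varepsilon$, but we have not located it more precisely. The algorithm saves samples by evaluating each one many times, and we have not tried to minimize that work.
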